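# A One-Step Proof of the Berry–Esseen Bound for Constant Learning-Rate Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Li, Lou and Wu proved that the rescaled last iterate of stochastic gradient descent (SGD) with constant learning rate $\gamma$ is within $O(\sqrt\gamma)$ of a Gaussian law, uniformly over convex sets, up to exponentially decaying terms. Their proof combines functional dependence measures with the Berry–Esseen theorem of Shao and Zhang for nonlinear statistics. We give a short proof that uses neither tool and quotes no normal approximation theorem. A Taylor expansion compares one SGD update with one Gaussian update, and an induction on the number of updates finishes the argument. Only second moments of the iterates enter. The original fourth-moment conditions therefore relax to mean-square Lipschitz continuity and a third moment of the gradient at the minimizer. The same recursion yields the quenched central limit theorem (CLT).

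## 1 Introduction

Confidence regions for the output of an online algorithm usually rest on a normal approximation, so their reliability depends on its finite-sample error. This paper concerns that error for SGD with a fixed learning rate. The target is

$$\theta^*=\arg\min_{\theta\in\mathbb R^d}G(\theta),\qquad G(\theta)=\mathbb E\,g(\theta,X).$$

Given i.i.d. copies $X_1,X_2,\dots$ of $X$, independent of the initial point $\theta_0$, the iterates are

$$\theta_{k+1}=\theta_k-\gamma\nabla g(\theta_k,X_{k+1}).\tag{1}$$

Classical theory obtains a Gaussian limit $Y\sim\mathcal N(0,\Gamma)$ for $W_n=(\theta_n-\theta^*)/\sqrt\gamma$ by first passing to stationarity and then letting $\gamma\to0$ [Pflug, 1986]. The main result of Wei et al. [2025], their Theorem 3.5, holds for finite $n$ and $\gamma$:

$$\sup_{D\text{ convex}}|\mathbb P(W_n\in D)-\mathbb P(Y\in D)|\le C\Big[\sqrt\gamma+(1-\lambda'\gamma)^{\frac{n-1}2}+\sqrt\gamma\,n(1-\lambda'\gamma)^{n-1}+\gamma+(1-\lambda'\gamma)^{2n}\Big].\tag{2}$$

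Their hypotheses and their rate $\lambda'$ are recalled in Section 3.3.

Their proof treats $W_n$ as a function of the whole sample and splits it into an independent sum and a remainder. It then applies Theorem 2.1 of Shao and Zhang [2022], which itself rests on a randomized concentration inequality and the multivariate Berry–Esseen theorem. To apply that theorem, one must track how the remainder responds to resampling each observation.

We work with the Markov recursion instead. The law of $Y$ is exactly invariant under a Gaussian autoregression close to (1), so it suffices to compare the two recursions over a single update.

### 1.1 Contributions

- **A self-contained proof of (2).** The proof needs a mean-square bound, two elementary smoothing facts and a one-step inequality, all proved below. It dispenses with the Shao–Zhang theorem, Rio's inequality, coupled trajectories, dependence measures, and the comparison of finite-sample and limiting covariances.
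- **Weaker moment conditions.** Wei et al. require the gradient noise, the stochastic Lipschitz condition and the initial error to be controlled in $L^4$. Here $L^3$, $L^2$ and $L^2$ suffice, respectively. The dependence on the initial error is explicit.
- **The quenched CLT from the same inequality.** Changing one Taylor remainder recovers their Theorem 3.4 under second moments alone.

Their Nagaev-type inequality is a separate result and is not considered here.

### 1.2 Other related works

**Convex distance for SGD.** Besides Wei et al. [2025], the closest work is Sheshukova et al. [2025]. They obtain the rate $\sqrt\gamma$ for online linear regression with bounded features and nondegenerate noise with three moments, also through the Shao–Zhang theorem. Cai et al. [2026] give improved bounds for nonlinear statistics and apply them to averaged iterates. We know of no earlier proof of (2) that avoids such general theorems.

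**Wasserstein distance.** Gaussian approximation in Wasserstein metrics is studied by Haque et al. [2026], Kong and Srikant [2026], Wang et al. [2026], Zhang and Xie [2026] and Seo [2026]. Seo's argument is the nearest to ours. It applies Lindeberg replacement to a linearized block of updates, with bounded additive Markov noise and Lipschitz test functions. The usual conversion of a Wasserstein bound to convex sets loses a power of $\gamma$, so it does not give (2).

**Origins of the method.** Replacing one increment at a time is due to Lindeberg [1922]. The combination with Gaussian smoothing and an induction on the unknown distance follows Bolthausen [1982]. Inductions of this kind for convex sets appear in Götze [1991], Bentkus [2003] and Raič [2019]. Bentkus also exploits the fact that derivatives of a smoothed indicator live near the boundary.

Lemma 2.4 is standard [Moulines and Bach, 2011]. Lemmas 3.1 and 3.2 are versions of classical facts [Bhattacharya and Ranga Rao, 1976; Ball, 1993]. What this paper adds is Lemma 3.3, which handles the state-dependent part of the update with second moments and no logarithmic loss.

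### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $\|U\|_p=(\mathbb E|U|^p)^{1/p}$, and $Q=(-1,1)^d$. The vector $N\sim\mathcal N(0,I)$ is independent of all others. Let $\mathcal V$ be the class of Borel convex subsets of $\mathbb R^d$, and put

$$d_{\mathcal V}(U,U')=\sup_{D\in\mathcal V}|\mathbb P(U\in D)-\mathbb P(U'\in D)|.$$

This distance is invariant under invertible linear maps. By conditioning, it does not increase when the same independent vector is added to both arguments.

The notation $x\lesssim y$ means $x\le Cy$. Constants depend only on $d$ and on the quantities $\mu,L_2,L,\kappa,S,M_3$ introduced below, unless stated otherwise.

## 2 Moment convergence

We use the assumptions of Wei et al. [2025] with moment index $p=2$.

**Assumption 2.1 (Strong convexity).** *$G$ is twice differentiable, and there is $\mu>0$ such that $\langle\nabla G(\theta)-\nabla G(\theta'),\theta-\theta'\rangle\ge\mu|\theta-\theta'|^2$ for all $\theta,\theta'$.*

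**Assumption 2.2 (Mean-square Lipschitz continuity).** *Each $g(\cdot,x)$ is continuously differentiable, and*

$$\|\nabla g(\theta,X)-\nabla g(\theta',X)\|_2\le L_2|\theta-\theta'|\quad\text{for all }\theta,\theta'.$$

*Writing $M_p=\|\nabla g(\theta^*,X)\|_p$ and $\rho=\|\theta_0-\theta^*\|_2$, both $M_2$ and $\rho$ are finite.*

**Assumption 2.3 (Local smoothness and nondegeneracy).** *There are $L\ge0$ and $\kappa>0$ such that $|\nabla^2G(\theta)-\nabla^2G(\theta^*)|\le L|\theta-\theta^*|$ whenever $|\theta-\theta^*|\le\kappa$. The matrix $S=\operatorname{Cov}(\nabla g(\theta^*,X))$ is positive definite.*

Positive definiteness of $S$ is tacit in Wei et al., who use it through their Lemma A.4 to invert the covariance. It cannot simply be dropped: for $g(\theta,x)=|\theta|^2/2$ and $\theta_0\neq0$, the left side of (2) equals one for every $n$.

Fubini's theorem gives $\nabla G(\theta)=\mathbb E\nabla g(\theta,X)$. Hence $\nabla G$ is $L_2$-Lipschitz, and $A=\nabla^2G(\theta^*)$ satisfies $\mu I\preceq A\preceq L_2I$. Throughout the paper,

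$$0<\gamma\le\frac{\mu}{2L_2^2},\qquad\lambda=\min\{\lambda_{\min}(A),\,2\mu-2L_2^2\gamma\},\qquad q=1-\lambda\gamma,\qquad B=I-\gamma A.$$

Then $\mu\le\lambda\le L_2$ and $\gamma L_2\le1/2$, so

$$\tfrac12I\preceq B\preceq qI,\qquad\sum_{j\ge0}q^j\le\frac1{\mu\gamma},\qquad q^j\ge e^{-2L_2}\ \text{ if }j\gamma\le1.\tag{3}$$

**Lemma 2.4 (Mean-square bound).** *Under Assumptions 2.1 and 2.2, for all $k\ge0$,*

$$m_k:=1+\mathbb E|W_k|^2\lesssim1+\rho^2q^k/\gamma.$$

## 3 CLT and Berry–Esseen theorem

The limiting covariance $\Gamma=\int_0^\infty e^{-At}Se^{-At}\,dt$ is positive definite and solves $A\Gamma+\Gamma A=S$. With $Y\sim\mathcal N(0,\Gamma)$, define

$$\delta_k=d_{\mathcal V}(W_k,Y),\qquad\delta_k(s)=d_{\mathcal V}(W_k+sN,\,Y+sN).$$

### 3.1 Gaussian smoothing

Call a Borel set *admissible* if it or its complement is convex.

**Lemma 3.1 (Gaussian shells).** *If $U$ is Gaussian with covariance at least $\sigma^2I$, where $\sigma>0$, and $E$ is admissible, then $\mathbb P(U\in(E+rQ)\setminus E)\le dr/\sigma$ for all $r>0$.*

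**Lemma 3.2 (Smoothing).** *For all $k\ge0$ and $s>0$, we have $\delta_k\le2\delta_k(s)+Cs$.*

### 3.2 One-step comparison and asymptotic normality

The next lemma says that, up to a small error, going back one update enlarges the smoothing radius.

**Lemma 3.3 (One-step inequality).** *Let Assumptions 2.1–2.3 hold and let $M_3<\infty$. There are constants $a>0$ and $\gamma_0\in(0,1]$ such that, for $\gamma\le\gamma_0$, $k\ge0$ and $s\ge\sqrt\gamma$,*

$$\delta_{k+1}(s)\le\delta_k\Big(q^{-1}\sqrt{s^2+a\gamma}\Big)+C\gamma^{3/2}\Big\{m_k\big(s^{-1}+s^{-3/2}\big)+\delta_k\,s^{-3}\Big\}.\tag{4}$$

**Remark (Why no logarithm appears).** Start from $s=K\sqrt\gamma$. After $j$ steps with $t=j\gamma\le1$, the squared radius is of order $K^2\gamma+t$. The coefficient of $m_k$ is then of order at most $t^{-3/4}$, which is integrable at zero. The coefficients of the unknown distances sum to $O(K^{-1}+\sqrt\gamma)$, so an induction absorbs them.

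**Theorem 3.4 (Quenched CLT).** *Let Assumptions 2.1–2.3 hold and fix $\theta_0$. Suppose $n\to\infty$ and $\gamma\to0$ with $n\gamma\ge\nu\log n$, where $2\nu\min\{\lambda_{\min}(A),2\mu\}>1$. Then $\delta_n\to0$. In particular, $W_n$ converges in distribution to $\mathcal N(0,\Gamma)$.*

### 3.3 Non-asymptotic Gaussian approximation

**Theorem 3.5 (Berry–Esseen bound).** *Let Assumptions 2.1–2.3 hold and let $M_3<\infty$. For all $0<\gamma\le\mu/(2L_2^2)$ and $n\ge1$,*

$$\sup_{D\in\mathcal V}|\mathbb P(W_n\in D)-\mathbb P(Y\in D)|\le C\Big[\sqrt\gamma+(1-\lambda\gamma)^n+(1+\rho^2)\sqrt\gamma\,n(1-\lambda\gamma)^n\Big],\tag{5}$$

*where $C$ does not depend on $n$, $\gamma$ or $\theta_0$.*

**Remark (Recovering the original theorem).** Wei et al. impose Assumption 2.2 in $L^p$ for some $p\ge4$, with constants $L_p,M_p,\rho_p$. They take $\gamma<\min\{1/\lambda_{\max}(A),\,\mu/((6p-5)L_p^2)\}$ and

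$$\lambda'=\min\{\lambda_{\min}(A),\alpha_0\},\qquad0<\alpha_0\le\min\{1/\gamma,\,2\mu-(6p-5)L_p^2\gamma\}.$$

Our hypotheses then hold with $L_2=L_p$, $M_3\le M_p$ and $\rho\le\rho_p$. Also $\lambda\ge\lambda'$. So (5) implies (2), term by term, with constant $C(1+\rho_p^2)$.

The constant in (2) must be understood as depending on $\theta_0$ through the bound $\rho_p$. Indeed, take $g(\theta,x)=|\theta-x|^2/2$ with $X$ standard normal, and fix $n$ and $\gamma$. The left side of (2) then tends to one as $|\theta_0|\to\infty$.

## A Technical appendix

Sections A.1–A.4 contain the whole proof of Theorem 3.5. Section A.5 treats the CLT. We write $\Delta_k=\theta_k-\theta^*=\sqrt\gamma\,W_k$.

### A.1 Proof of the mean-square bound

*Proof of Lemma 2.4.* Expand the square in (1) and condition on $\theta_k$. Assumptions 2.1 and 2.2 give

$$\mathbb E|\Delta_{k+1}|^2\le(1-2\mu\gamma)\mathbb E|\Delta_k|^2+2\gamma^2\big(L_2^2\,\mathbb E|\Delta_k|^2+M_2^2\big)\le q\,\mathbb E|\Delta_k|^2+2\gamma^2M_2^2.$$

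Iterating yields $\mathbb E|\Delta_k|^2\le q^k\rho^2+2\gamma M_2^2/\mu$, where $M_2^2=\operatorname{tr}S$. ∎

### A.2 Proofs of the smoothing lemmas

If $E$ is convex or has convex complement, the same holds for $E+F$ whenever $F$ is convex. In the second case this follows from $(E+F)^c=\bigcap_{y\in F}(E^c+y)$. All such sets are Lebesgue measurable, and $E+rQ$ is open.

*Proof of Lemma 3.1.* Pass from $E$ to $E+rQ$ by adding the segment $(-r,r)$ along each coordinate axis in turn. At the $i$th stage, a line parallel to the $i$th axis meets the current set in an interval or the complement of an interval. This section gains length at most $2r$. Given the other coordinates, $U_i$ is Gaussian with variance at least $\sigma^2$. Each stage therefore adds probability at most $2r/(\sigma\sqrt{2\pi})\le r/\sigma$. ∎

*Proof of Lemma 3.2.* Put $\tau(E)=\mathbb P(W_k\in E)-\mathbb P(Y\in E)$, so that $\delta_k$ is the supremum of $\tau(E)$ over admissible $E$. Choose $r$ with $\mathbb P(N\in rQ)=3/4$. For admissible $E$, let $E'=E+rsQ$.

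If $y\in rsQ$, then $E\subset E'-y\subset E+2rsQ$, and Lemma 3.1 gives $\tau(E'-y)\ge\tau(E)-Cs$. For all other $y$ we have $\tau(E'-y)\ge-\delta_k$. Hence

$$\delta_k(s)\ge\mathbb E\,\tau(E'-sN)\ge\tfrac34\big(\tau(E)-Cs\big)-\tfrac14\delta_k.$$

Take the supremum over $E$. ∎

### A.3 Proof of the one-step inequality

*Proof of Lemma 3.3.* Write (1) as $W_{k+1}=V+\eta+e$, where

$$V=BW_k,\qquad\eta=-\sqrt\gamma\,\nabla g(\theta^*,X_{k+1}),\qquad e=\sqrt\gamma\,\big[A\Delta_k-\nabla g(\theta_k,X_{k+1})+\nabla g(\theta^*,X_{k+1})\big].$$

The vector $\eta$ is independent of $V$, with mean zero and covariance $\gamma S$.

We have $|\nabla G(\theta)-A(\theta-\theta^*)|\lesssim|\theta-\theta^*|^2$ for every $\theta$. For $|\theta-\theta^*|\le\kappa$ this follows from Assumption 2.3. Otherwise the left side is at most $2L_2|\theta-\theta^*|\le2L_2|\theta-\theta^*|^2/\kappa$. Together with Assumption 2.2, this gives

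$$\big|\mathbb E[e\mid\theta_k]\big|\lesssim\gamma^{3/2}|W_k|^2,\qquad\|e\|_2\lesssim\gamma\sqrt{m_k}.\tag{6}$$

**Step 1: a Gaussian update enlarges the radius.** Let $a=\lambda_{\min}(S)/2$. For $\gamma_0$ small enough and $\gamma\le\gamma_0$,

$$\Sigma:=\Gamma-B\Gamma B=\gamma S-\gamma^2A\Gamma A\succeq a\gamma I.$$

Take $\zeta\sim\mathcal N(0,\Sigma)$ independent of everything else. Then $BY+\zeta$ has the law of $Y$.

By (3), the Gaussian vector $H=B^{-1}(\zeta+sN)$ has covariance at least $s'^2I$, where $s'=q^{-1}\sqrt{s^2+a\gamma}$. So $H$ is distributed as $s'N$ plus an independent vector, and

$$d_{\mathcal V}(V+\zeta+sN,\,Y+sN)=d_{\mathcal V}(W_k+H,\,Y+H)\le\delta_k(s').$$

Fix $D\in\mathcal V$ and put $f(x)=\mathbb P(x+sN\in D)$. By the triangle inequality, it remains to bound $|\mathbb Ef(V+\eta+e)-\mathbb Ef(V+\zeta)|$ by the last term of (4).

**Step 2: derivative bounds.** For bounded measurable $h$, differentiating the Gaussian density gives

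$$\big|\nabla_x^r\,\mathbb Eh(x+sN)\big|\lesssim s^{-r}\sup|h|,\qquad r=1,2,3.\tag{7}$$

In particular $|\nabla^rf|\lesssim s^{-r}$. In mean square, the Hessian satisfies the further bound

$$\sup_u\mathbb E|\nabla^2f(V+u)|^2\lesssim s^{-4}(s+\delta_k).\tag{8}$$

To prove (8), use $\mathbb E(NN^\top-I)=0$ to write

$$\nabla^2f(x)=s^{-2}\,\mathbb E\big[\{\mathbf 1_D(x+sN)-\mathbf 1_D(x)\}(NN^\top-I)\big].$$

By Cauchy–Schwarz, $|\nabla^2f(x)|^2\lesssim s^{-4}\,\mathbb E|\mathbf 1_D(x+sN)-\mathbf 1_D(x)|$.

For fixed $u$ and $y$, let $D_1=D-u-y$ and $D_2=D-u$. Then

$$|\mathbf 1_{D_1}-\mathbf 1_{D_2}|=\mathbf 1_{D_1}+\mathbf 1_{D_2}-2\,\mathbf 1_{D_1\cap D_2},$$

and the three sets on the right are convex. Since $d_{\mathcal V}(V,BY)=\delta_k$,

$$\mathbb P(V\in D_1\triangle D_2)\le4\delta_k+\mathbb P(BY\in D_1\triangle D_2)\lesssim\delta_k+|y|.$$

The last inequality is Lemma 3.1. It applies because each of $D_1,D_2$ lies in the other plus $rQ$ for any $r>|y|$, and $\operatorname{Cov}(BY)\succeq\sigma^2I$ with $\sigma^2=\lambda_{\min}(\Gamma)/4$. Averaging over $y=sN$ proves (8).

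**Step 3: removing $e$.** By Taylor's formula and (7),

$$f(V+\eta+e)-f(V+\eta)=\langle\nabla f(V),e\rangle+\langle\nabla f(V+\eta)-\nabla f(V),e\rangle+O(s^{-2}|e|^2).$$

By (6) and conditioning on $\theta_k$, the first term has expectation $O(\gamma^{3/2}m_k/s)$. So does the last term, because $s\ge\sqrt\gamma$.

For the middle term, the independence of $\eta$ and $V$ lets us apply (8) conditionally on $\eta$:

$$\mathbb E|\nabla f(V+\eta)-\nabla f(V)|^2\le\int_0^1\mathbb E\big[|\eta|^2\,|\nabla^2f(V+t\eta)|^2\big]\,dt\lesssim\gamma s^{-4}(s+\delta_k).$$

By Cauchy–Schwarz and (6), the middle term therefore contributes at most a constant times

$$\gamma^{3/2}\Big(\sqrt{m_k}\,s^{-3/2}+\sqrt{m_ks^{-1}\cdot\delta_ks^{-3}}\Big).$$

Using $m_k\ge1$ and $\sqrt{xy}\le x+y$, we obtain

$$|\mathbb Ef(V+\eta+e)-\mathbb Ef(V+\eta)|\lesssim\gamma^{3/2}\big\{m_k(s^{-1}+s^{-3/2})+\delta_ks^{-3}\big\}.\tag{9}$$

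**Step 4: replacing $\eta$ by $\zeta$.** Let $\psi(u)=\mathbb Ef(V+u)$ and $\psi_0(u)=\mathbb Ef(BY+u)$. Apply (7) to $h(y)=\mathbb P(V+y\in D)-\mathbb P(BY+y\in D)$, which satisfies $|h|\le\delta_k$. This gives $|\nabla^3(\psi-\psi_0)|\lesssim\delta_ks^{-3}$.

The vector $BY+sN$ is distributed as $\sqrt{\sigma^2+s^2}\,N$ plus an independent vector. So (7) also gives $|\nabla^3\psi_0|\lesssim(\sigma^2+s^2)^{-3/2}\lesssim s^{-1}$. Thus

$$|\nabla^2\psi|\lesssim s^{-2},\qquad|\nabla^3\psi|\lesssim s^{-1}+\delta_ks^{-3}.$$

The vectors $\eta$ and $\zeta$ are centered and independent of $V$. Their covariances differ by $\gamma^2A\Gamma A$, and their third absolute moments are $O(\gamma^{3/2})$. Expanding $\psi$ to second order at zero yields

$$|\mathbb Ef(V+\eta)-\mathbb Ef(V+\zeta)|=|\mathbb E\psi(\eta)-\mathbb E\psi(\zeta)|\lesssim\gamma^2s^{-2}+\gamma^{3/2}(s^{-1}+\delta_ks^{-3}).\tag{10}$$

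Since $\gamma^2s^{-2}\le\gamma^{3/2}s^{-1}$, adding (9) and (10) proves (4). ∎

### A.4 Proof of the Berry–Esseen inequality

*Proof of Theorem 3.5.* Since $\delta_n\le1$, it suffices to treat $\gamma$ below a fixed constant. In particular, assume $\gamma\le\gamma_0$. We show that $\delta_n\lesssim b_n$, where

$$b_n=\sqrt\gamma+(1+\rho^2)\sqrt\gamma\,(n+\gamma^{-1})\,q^n.$$

Given $s_0\ge\sqrt\gamma$, define $s_{j+1}=q^{-1}(s_j^2+a\gamma)^{1/2}$. By (7) with $r=1$,

$$\delta_0(s)\lesssim\frac{\mathbb E|W_0|+\mathbb E|Y|}{s}\lesssim\frac{1+\rho^2}{\sqrt\gamma\,s}.$$

Lemma 3.2 followed by $n$ applications of Lemma 3.3 therefore gives

$$\delta_n\lesssim s_0+\frac{1+\rho^2}{\sqrt\gamma\,s_n}+\gamma^{3/2}\sum_{j=0}^{n-1}m_{n-1-j}\big(s_j^{-1}+s_j^{-3/2}\big)+\gamma^{3/2}\sum_{j=0}^{n-1}\delta_{n-1-j}\,s_j^{-3}.\tag{11}$$

Take $s_0=K\sqrt\gamma$ with $K\ge1$. The implied constants below do not depend on $K$. By (3),

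$$(q^js_j)^2=K^2\gamma+a\gamma\sum_{i=0}^{j-1}q^{2i}\gtrsim t_j:=\min\{(K^2+j)\gamma,\,1\},$$

so $s_j^{-1}\lesssim q^jt_j^{-1/2}$. Comparison with integrals gives

$$\sum_{j\ge0}\big(t_j^{-3/4}-1\big)\le\sum_{1\le i\le1/\gamma}(i\gamma)^{-3/4}\le\frac4\gamma,\qquad\gamma^{3/2}\sum_{j\ge0}\big(t_j^{-3/2}-1\big)\le\sum_{j\ge0}(K^2+j)^{-3/2}\le\frac3K.\tag{12}$$

Suppose $n\gamma\ge1$. Then $t_n=1$, so the first two terms of (11) are $O(Kb_n)$. By Lemma 2.4, (3) and (12), the third is at most a constant times

$$\gamma^{3/2}\sum_{j=0}^{n-1}\Big(q^j+\frac{\rho^2q^n}\gamma\Big)t_j^{-3/4}\lesssim\sqrt\gamma+\rho^2\sqrt\gamma\,(n+\gamma^{-1})q^n\le b_n.$$

For the fourth, put $x_n=\max_{0\le k<n}\delta_k/b_k$, with $x_0=0$. The sequence $b_k/q^k$ is increasing and $q\ge1/2$, so $\delta_{n-1-j}\le2x_nb_nq^{-j}$. By (3) and (12), the fourth term is at most a constant times

$$x_nb_n\,\gamma^{3/2}\sum_{j\ge0}q^{2j}t_j^{-3/2}\lesssim x_nb_n\big(K^{-1}+\sqrt\gamma\big).$$

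If instead $n\gamma<1$, then (3) gives $\delta_n\le1\lesssim q^n\le b_n$. Hence there is $C_1\ge1$, independent of $K$, such that

$$\delta_n/b_n\le C_1K+C_1\big(K^{-1}+\sqrt\gamma\big)x_n\qquad\text{for all }n\ge0.$$

Choose $K=4C_1$ and restrict to $\sqrt\gamma\le1/K$. The coefficient of $x_n$ is then at most $1/2$, and induction gives $\delta_n\le2C_1Kb_n$ for every $n$.

For $n\gamma\ge1$ this implies (5), because $n+\gamma^{-1}\le2n$. For $n\gamma<1$, (5) follows from $\delta_n\lesssim q^n$. ∎

### A.5 Proof of the quenched CLT

*Proof of Theorem 3.4.* The condition $M_3<\infty$ was used only for the Taylor remainder of $\psi(\eta)$ in (10). By (7), that remainder is also $O(\min\{|\eta|^2s^{-2},|\eta|^3s^{-3}\})$. So without the condition, (4) holds with constants free of $M_3$ and with the additional term $C\gamma s^{-2}\omega(s)$, where

$$\omega(s)=\mathbb E\big[|Z|^2\min\{1,\sqrt\gamma\,|Z|/s\}\big],\qquad Z=\nabla g(\theta^*,X).$$

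Fix $\varepsilon>0$ and, for small $\gamma$, iterate as in (11) from $s_0=\varepsilon$. We have $s_j\ge\varepsilon q^{-j}$, $\omega(s_j)\le\omega(\varepsilon)$ and $\delta_k\le1\le m_k$. Lemma 2.4 and (3) then give

$$\delta_n\le C\varepsilon+C_\varepsilon\big(b_n+\omega(\varepsilon)\big),$$

where $C_\varepsilon$ may also depend on $\varepsilon$. By dominated convergence, $\omega(\varepsilon)\to0$ as $\gamma\to0$.

Put $T=n\gamma$. Then $T\to\infty$, $n\le e^{T/\nu}$, and $\lambda\to\min\{\lambda_{\min}(A),2\mu\}>1/(2\nu)$. Consequently

$$\sqrt\gamma\,nq^n\le\sqrt T\,e^{-(\lambda-1/(2\nu))T}\to0,$$

and so $b_n\to0$. Thus $\limsup\delta_n\le C\varepsilon$ for every $\varepsilon>0$. ∎
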